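# The Pooling Cost of Curvature: Natural Gradients and Pruning Scores in GradMetaNet

Claude

*Autonomous unpublished manuscript*

## Abstract

GradMetaNet stores a batch of gradients as a table with one row per example and one column per neuron. Its cells exchange information only through sums. The architecture is known to approximate natural gradients and pruning saliencies, and we ask how many channels it must pool to do so. For a scalar-output linear model with $n$ inputs and batch size $n$, Optimal Brain Damage needs $O(1)$ pooled channels, while Optimal Brain Surgeon needs $\Theta(n)$ for small damping. The natural gradient inverts the same Fisher matrix, yet $O(\log^3 n)$ pooled channels suffice, for every accuracy and every condition number. The upper bounds hold on compact sets that avoid finitely many hyperplanes, with pointwise layers and weights unrestricted. The natural gradient bound extends to MLPs with at least as many neurons as examples, provided the shorter sides of the trained weight matrices have bounded total length. Finally, we show that this shortcut requires enormous Lipschitz constants: models with polylogarithmic pooling cost and polynomial Lipschitz constants improve on Chebyshev iteration by at most constant factors in the convergence rate.

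## 1 Introduction

Curvature information drives many algorithms for optimizing and compressing neural networks. It is expensive to compute, which makes it attractive to *learn* the computation. Gelberg et al. [1] propose GradMetaNet for this purpose. They prove that it is universal outside an exclusion set, and deduce that it approximates three targets: the natural gradient, Optimal Brain Damage (OBD) saliencies, and Optimal Brain Surgeon (OBS) saliencies.

This guarantee does not distinguish the three targets. Nor does it say whether a model can do anything faster than a classical iterative solver. One row sum and one column sum implement a Fisher-vector product, and solving an ill-conditioned $n\times n$ system takes $\Omega(n)$ such products [2, 3]. But GradMetaNet may apply nonlinear functions to real numbers before summing them, so that lower bound does not apply.

**Our approach.** We measure the *pooling cost* of a model: the number of channels it sums, added over all layers. It is at most three times depth times width. For a scalar-output linear model with $n$ inputs and batch size $n$, we prove the following bounds on compact sets outside finitely many hyperplanes.

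| Target | Pooling cost, weights unrestricted |
|---|---|
| OBD saliencies | $O(1)$ |
| Natural gradient | $O(\log^3 n)$ |
| OBS saliencies, damping below $1/5$ | $\Theta(n)$ |

The natural gradient bound (Theorem 5.1) is our main construction. A continuous model cannot compress the whole table into a few sums, because continuous rounding must fail somewhere. We arrange that rounding can stall *only when the model has already guessed the solution*.

Two lower bounds mark the limits of this idea. For OBS, a model with pooling cost at most $n/1000$ is, in the worst case, within a constant factor of ignoring its input (Theorem 6.2). For the natural gradient, a model with polylogarithmic cost is held to the Chebyshev rate unless its Lipschitz constants reach $\exp(n/\mathrm{polylog}\,n)$ (Theorem 6.3).

## 2 Related Work

The closest results are the universality theorem of [1] and its counterpart for weight-space networks [4]. Both are qualitative. Embedding-dimension lower bounds for set networks [5, 6] concern a single pooling step. Our use of the Borsuk–Ulam theorem follows [5], but it applies to any number of steps and to a standard target. We combine it with a fooling-set argument, related to the subspace arguments that Dagan et al. [7] use for bit complexity. Earlier depth–width tradeoffs from communication complexity assume finite precision [8], and Abelson's bounds for real messages [9] assume smooth, exact computation.

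Krieg, Novak and Ullrich [10] recover a vector in $\mathbb R^m$ to any accuracy from $O(\log m)$ adaptive continuous measurements. Our rounding procedure borrows their idea of repeated halving. Their choice of the next measurement is discontinuous, which a continuous network cannot imitate. Replacing that choice by the residual of a linear system is the new step here. It was suggested by the retraction proof of Brouwer's theorem. We also use the shifted grids of Kolmogorov and Ostrand [11] and a Kashin-type matrix [12].

Chebyshev-rate lower bounds are known for matrix-vector algorithms [2], and for distributed algorithms with restricted updates [13]. Theorem 6.3 allows arbitrary Lipschitz messages. Its proof combines the usual chain quadratic with a pointer-chasing adversary in the spirit of [14].

## 3 Background

**Notation.** Consider an MLP with widths $d_0,\dots,d_L$ and $N=\sum_l d_l$ neurons. A batch of $b$ decomposed gradients is a table in $\Gamma_b=\mathbb R^{b\times N\times 2}$. Cell $(k,j)$ holds the activation $a_{kj}$ and the backpropagated signal $g_{kj}$ of neuron $j$ on example $k$. That example's gradient has entry $g_{kj}a_{kj'}$ for the weight from $j'$ to $j$, and $g_{kj}$ for the bias of $j$. Norms are Euclidean or spectral unless stated otherwise.

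**Targets.** Any collection of weight matrices and bias vectors may be designated as *trained*. Let $J$ have the per-example gradients of the trained parameters as its rows. Put $F=J^\top J/b$ and $\nabla=J^\top\mathbf 1/b$. For damping $\epsilon>0$, the targets are

$$\Phi_{\rm nat}=(F+\epsilon I)^{-1}\nabla,\qquad \Phi_{\rm OBD}=\theta^2\odot\operatorname{diag}F,\qquad \Phi_{\rm OBS}=\theta^2\oslash\operatorname{diag}\big((F+\epsilon I)^{-1}\big).$$

We also define

$$\Delta=1+\sum_{W_l\text{ trained}}\min(d_{l-1},d_l).$$

Up to a constant, this is the number of channels that the direct computation of $\nabla$ pools. We have $\Delta=2$ for a scalar-output linear model, and for a scalar-output MLP of any depth with its biases and last layer trained. A fully trained network with one hidden layer has $\Delta\le 1+d_0+d_2$.

**GradMetaNet.** A positional encoding attaches a *tag*, with entries in $[-1,1]$, to each cell. There is one distinct tag per hidden layer and one per input or output neuron. The model then applies layers of the form [15]

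$$h_{kj}\mapsto\sigma\Big(M_1h_{kj}+M_2\sum_{k'}h_{k'j}+M_3\sum_{j'}h_{kj'}+M_4\sum_{k',j'}h_{k'j'}+c\Big).$$

Here $\sigma$ is continuous and not a polynomial, and we include the bias $c$. The layer $L_{\rm Pool}$ sums out the batch axis, and DeepSets layers act on the resulting neuron features. Finally, an MLP head computes each output coordinate from the features of its one or two neurons.

**Exclusion set.** Let $\mathcal E'\subset\Gamma_b$ consist of the tables in which two examples have the same first input coordinate, or two neurons of one hidden layer have the same value of $\sum_k a_{kj}$. This is a finite union of hyperplanes, and it contains the exclusion set of [1].

## 4 Pooling Programs

The *pooling cost* of a GradMetaNet model is the sum of the ranks of all its matrices that multiply a sum. Its *pooling layers* are $L_{\rm Pool}$ and the other layers in which such a matrix is nonzero.

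**Definition 4.1.** A *pooling program* starts with $(a_{kj},g_{kj})$ and the tag in each cell. In each *step*, it applies one continuous map to every cell, and then appends row sums, column sums or total sums of some channels. The last step forms column sums, giving a feature vector for each neuron. A continuous *readout* maps these features to the output.

The *cost* is the number of summed channels over all steps. The readout is *pairwise* if it has the form of GradMetaNet's head, with continuous maps in place of MLPs. The program is *$\Lambda$-regular*, for $\Lambda\ge2$, if its pointwise maps and its readout are $\Lambda$-Lipschitz and send $0$ to a vector of norm at most $\Lambda$, all in the maximum norm.

**Proposition 4.2.**

1. *A GradMetaNet model with $R$ pooling layers and pooling cost $Q$ is a program with at most $R$ steps and cost at most $Q$. Suppose it has total depth $T$, width at most $w$, parameters bounded by $B\ge1$, and a 1-Lipschitz activation with $|\sigma(0)|\le1$. Then it is $\Lambda$-regular with $\log\Lambda=O(T\log(NwB))$.*
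2. *On compact sets, a program with $R$ steps, cost $Q$ and a pairwise readout is a uniform limit of GradMetaNet models with at most $R$ pooling layers and pooling cost at most $Q$.*

The proof is in Appendix A.

## 5 Natural Gradients with Little Pooling

**Theorem 5.1.** *Let $b\le N$ and $\epsilon>0$, and let $\mathcal K\subset\Gamma_b\setminus\mathcal E'$ be compact. Then $\Phi_{\rm nat}$ is a uniform limit on $\mathcal K$ of GradMetaNet models with $O(\log^2N)$ pooling layers and pooling cost*

$$O\big((\Delta+\log N)\log^2N\big).$$

*The implied constants are absolute. In particular, they do not depend on $\epsilon$, $\mathcal K$ or the accuracy.*

The construction, given in Appendix B, has three parts.

**(I) Rounding.** Once all entries of a row lie on a fine grid, a single sum encodes that row. A continuous staircase rounds every entry except those near its threshold. Of two well-separated thresholds, one roughly halves the number of unrounded entries. The difficulty is that a continuous choice between the two can land in between.

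**(II) Guessing.** We turn the rows' preferences between the two thresholds into a guess for the solution of the linear system, and compute its residual. If the residual is small, the guess is the answer.

**(III) Deciding.** Otherwise, a Kashin-type matrix spreads the residual over all pending choices, and the resulting signs select the thresholds. Positive definiteness forces a constant fraction of these choices to be both decisive and useful. Rows that are already encoded are eliminated from the system, so the argument continues to work as the unfinished rows become few.

## 6 Theoretical Analysis

In this section the base network is the linear model $f(x)=\langle w,x\rangle+w_0$ on $\mathbb R^n$, with squared loss and batch size $n$. Thus $N=n+1$ and $\Delta=2$. All hard instances consist of true gradients of this model. Proofs are in Appendix C.

**Pruning scores.** The upper bounds for the two saliencies are simple.

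**Proposition 6.1.** *For fixed $\theta$ and compact $\mathcal K$ disjoint from $\mathcal E'$, pooling cost $O(1)$ suffices to approximate $\Phi_{\rm OBD}$ to any accuracy, and cost $O(n)$ suffices for $\Phi_{\rm OBS}$.*

The second bound is optimal, even for very coarse approximation.

**Theorem 6.2.** *Let $n\ge32$, $0<\epsilon<1/5$ and $\theta=\mathbf 1$. There is a compact set $\mathcal K$ of gradient batches, disjoint from $\mathcal E'$, on which all OBS saliencies lie in $[\epsilon,3]$, with the following property. Every program of cost at most $n/1000$ gives the same output on two batches in $\mathcal K$, although some weight has saliency above $1$ on the first and below $5\epsilon$ on the second.*

Such a program errs by a factor of at least $(5\epsilon)^{-1/2}$, whereas the constant output $\sqrt{3\epsilon}$ errs by a factor of at most $(3/\epsilon)^{1/2}$. Hence GradMetaNet needs depth times width $\Omega(n)$ for OBS, whatever its weights and its continuous activation.

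**The role of large Lipschitz constants.**

**Theorem 6.3.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$ and $R,Q\ge1$, and suppose that*

$$Q\,(R+1)^7\log(n\Lambda)\le cn.$$

*There is a compact set $\mathcal K$ of gradient batches, disjoint from $\mathcal E'$ and with $\|F\|\le2$, on which every $\Lambda$-regular program $\Phi$ with $R$ steps and cost $Q$ satisfies*

$$\max_{\mathcal K}\frac{\|\Phi-\Phi_{\rm nat}\|}{\|\Phi_{\rm nat}\|}\ \ge\ \frac14\,e^{-2(R+1)\sqrt\epsilon}.$$

Chebyshev iteration uses two sums per iteration. When $\|F\|\le2$, it reaches relative error $O(e^{-c'R\sqrt\epsilon})$ in $R$ steps, so the exponent above is optimal up to a constant. The theorem also shows that, for small $\epsilon$, any accurate model with the pooling cost of Theorem 5.1 must have $\log\Lambda\ge n/\mathrm{polylog}\,n$.

## 7 Conclusion and Limitations

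**Conclusion.** Universality treats the three targets of [1] alike, but their pooling costs differ greatly. For the linear model, the diagonal of the inverse Fisher matrix needs linear pooling cost. Applying that inverse to the gradient needs only polylogarithmic cost, at the price of extreme sensitivity.

**Limitations and future work.** Theorem 5.1 does not bound the size of the pointwise layers, and it is not a practical algorithm. It gives no saving when a trained matrix joins two layers of width comparable to $N$, because $\Delta$ is then of order $N$. We have no lower bound matching $\log^3N$, and the exponent $7$ in Theorem 6.3 is not optimized. The lower bounds do not cover the attention layers of GradMetaNet++.

## A Programs and Models

We use two standard facts throughout. A continuous map on a compact subset of Euclidean space, in particular any map on a finite set, has a bounded continuous extension. Also, a finite composition of continuous maps is approximated uniformly on a compact set if each factor is approximated well enough on a compact neighborhood of its inputs.

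**Proof of Proposition 4.2.** (1) Factor each rank-$q$ matrix that multiplies a sum through an orthonormal basis of its row space, and sum only the $q$ resulting channels. Merge consecutive pointwise operations, and put everything after $L_{\rm Pool}$ into the readout. Each layer contributes a factor $(NwB)^{O(1)}$ to the Lipschitz constants and to the values at $0$.

(2) Approximate each pointwise map by an MLP with one hidden layer. This is possible on compact sets for every continuous nonpolynomial $\sigma$ [16]. Merge the affine output map of that MLP into the following layer. A sum of $q$ output channels then becomes a sum of hidden features multiplied by a matrix of rank at most $q$, plus a constant. The last step becomes $L_{\rm Pool}$, and the head approximates the readout. ∎

**Transcripts.** Partition the rows into groups. At each step, the *message* of a group lists its $N$ partial column sums for every channel whose column sum or total sum is taken. The *transcript* consists of all messages. A program of cost $Q$ has the following properties.

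- Each group sends at most $NQ$ numbers in total, and these depend continuously on the input.
- A group's message is determined by its own rows and by the transcript of the earlier steps. This follows by induction, since a group can compute its own row sums.
- The transcript determines the output.

## B The Natural Gradient

We prove Theorem 5.1 first, and then the two lemmas it uses. We say that a row *holds* a value if all its cells do.

We repeatedly encode multisets as follows. Number a finite alphabet, and encode its $i$-th letter by $(N+1)^i$. A sum of at most $N$ codes then determines the multiset of letters. Encoders and decoders are extended to bounded continuous maps.

### B.1 Proof of Theorem 5.1

By Proposition 4.2, it suffices to construct a program with a pairwise readout. Put

$$\lambda=b\epsilon,\qquad H=JJ^\top+\lambda I,\qquad \alpha^*=H^{-1}\mathbf 1.$$

Then $\Phi_{\rm nat}=J^\top\alpha^*$.

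**Keys.** One row sum gives each row its first input coordinate, which we call its key. One column sum, together with the tags, gives each neuron a key $t_j\in[0,1/2]$. For this, rescale $\sum_ka_{kj}$ into a separate interval for each hidden layer, and use distinct constants outside these intervals for input and output neurons. Since $\mathcal K$ is compact and avoids $\mathcal E'$, each family of keys is separated by a fixed margin. In the analysis, we number rows and neurons by increasing key.

**Products with $H$.** For each trained matrix, call the smaller of its two layers its *narrow side*, breaking ties arbitrarily. The first $d$ power sums of the keys of a layer with $d$ neurons determine these keys. Thus, at cost $O(\Delta)$, each narrow-side neuron learns its rank in its layer. This rank is locally constant on $\mathcal K$.

Assign one channel to each neuron of each narrow side. A row sum of cost $\Delta-1$ broadcasts the relevant $a$ or $g$ values. Cell $(k,j)$ can now form a vector $J_{kj}\in\mathbb R^\Delta$. It lists, with zero padding, the gradient entries for the bias of $j$, if trained, and for the trained weights whose endpoint opposite the narrow side is $j$. Each trained parameter occurs in exactly one column.

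If row $k$ holds $\alpha_k$, the column sums of $\alpha_kJ_{kj}$ give $J^\top\alpha$. One more row sum gives $(H\alpha)_k$. Hence a product with $H$ takes two steps and costs $\Delta+1$. Likewise, a last step of cost $\Delta+2$ provides $J^\top\alpha$ along with each neuron's tag and rank, from which a pairwise readout selects the right coordinate. It remains to compute $\alpha^*$ to within any given $\delta>0$.

**The coordinator.** Suppose each row holds $q$ numbers. By Lemma B.1, two steps of cost $O(q+q')$ approximate any continuous map that reads all these numbers and returns $q'$ numbers to each row. We call such a map a *coordinator call*, and treat these calls as exact. The algorithm below is a finite composition of continuous maps and never changes the keys. Sufficiently accurate calls therefore change its output arbitrarily little.

**Parameters.** Take $C=O(\log 2b)$ and the matrix $G$ from Lemma B.2. Set

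$$\vartheta=\lambda\delta/3,\qquad A=100\sqrt b/\lambda\ \ge\ 100\|\alpha^*\|.$$

A grid size $\eta>0$ is chosen below. Each cell stores $C$ working copies of $(a_{kj},g_{kj},t_j)/\eta$. Thus copy $(k,i)$ of row $k$ consists of $3N$ variables. Products with $H$ always use the original data.

**Rounding.** For $p\in[1/4,3/4]$, define

$$\mathrm{rd}_p(\xi)=\lfloor\xi\rfloor+\min\big\{1,\max\{0,\,4(\{\xi\}-p)+\tfrac12\}\big\},$$

where $\{\xi\}$ is the fractional part. This map is jointly continuous, fixes the integers, and preserves each interval between consecutive integers. Its value is an integer unless $|\{\xi\}-p|<1/8$.

Choose continuous 1-periodic functions $\psi^\pm\ge0$ that vanish on $\mathbb Z$ and satisfy $\psi^-+\psi^+\le1$, such that

$$\psi^-=1\text{ on }[\tfrac18,\tfrac38],\qquad \psi^+=1\text{ on }[\tfrac58,\tfrac78],\qquad \psi^-+\psi^+=1\text{ on }[\tfrac18,\tfrac78].$$

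Let $m^\pm_{ki}$ be the sum of $\psi^\pm$ over the variables of copy $(k,i)$, and let $m_{ki}=m^-_{ki}+m^+_{ki}$. Write $m'_{ki}$ for the value after applying $\mathrm{rd}_p$ to this copy. It is at most the number of variables that had $|\{\xi\}-p|<1/8$. Therefore

$$m'_{ki}\le\lfloor m_{ki}\rfloor\ \text{ always},\qquad m'_{ki}\le m^-_{ki}\ \text{ if }p=\tfrac14,\qquad m'_{ki}\le m^+_{ki}\ \text{ if }p=\tfrac34.\tag{1}$$

If $m_{ki}<1$, no variable of the copy has fractional part in $[1/8,7/8]$. Then $\mathrm{rd}_{1/2}$ sends every variable to an integer within distance $1$ of its initial value, and one row sum encodes the multiset of the $N$ resulting triples. Decode it, multiply by $\eta$, sort by key, and form the gradient. This gives a vector $\widetilde J_{ki}$ whose distance from the row $J_k$ tends to $0$ uniformly as $\eta\to0$. When $m_{ki}\ge1$, the extended decoder returns some bounded vector.

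**One iteration.**

1. *Measure.* Row sums compute all $m^\pm_{ki}$ and all codes. Put
$$\omega_k=\min\{1,\min_im_{ki}\},\qquad D=\operatorname{diag}(1-\omega_k),\qquad c_{ki}=\omega_k\frac{m^+_{ki}-m^-_{ki}}{\max\{1,m_{ki}\}}\in[-1,1].$$

2. *Guess.* The coordinator computes $u=AG^\top c$. One product gives $Hu-\mathbf 1$.

3. *Eliminate encoded rows.* Let $\mu_{ki}=(1-m_{ki})_+$, so that $D_{kk}=\max_i\mu_{ki}$. The coordinator forms the matrix with rows
$$\widehat J_k=D_{kk}\,\frac{\sum_i\mu_{ki}\widetilde J_{ki}}{\sum_i\mu_{ki}},$$
taking $\widehat J_k=0$ when $D_{kk}=0$. This is continuous because the decoder is bounded. It returns
$$\alpha=u-D\big(\widehat J\widehat J^\top+\lambda D^2+I-D^2\big)^{-1}D(Hu-\mathbf 1).\tag{2}$$

4. *Test.* One product gives $\rho=H\alpha-\mathbf 1$. The coordinator gives $\alpha$ the weight $(3\vartheta-\|\rho\|)_+$.

5. *Round.* The coordinator returns thresholds
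$$p_{ki}=\tfrac12-\tfrac14\operatorname{clip}\big(100(G\rho)_{ki}/\vartheta\big),$$
where $\operatorname{clip}$ truncates to $[-1,1]$. Copy $(k,i)$ is replaced by its image under $\mathrm{rd}_{p_{ki}}$.

Every coordinator call exchanges $O(C)$ numbers with each row. An iteration therefore has $O(1)$ steps and cost $O(C+\Delta)$.

The final answer is the weighted sum of the vectors $\alpha$, divided by the larger of $\vartheta$ and the total weight. Every $\alpha$ of positive weight has $\|\alpha-\alpha^*\|\le3\vartheta/\lambda=\delta$. So it suffices to show that one of the first $O(\log^2N)$ iterations has $\|\rho\|\le2\vartheta$.

**The ideal residual.** Let $\alpha^\circ$ be given by (2) with $DJ$ in place of $\widehat J$, and put $\rho^\circ=H\alpha^\circ-\mathbf 1$. Both inverted matrices are at least $\min\{1,\lambda\}I$. The vector $u$ is bounded independently of $\eta$, and $\widehat J-DJ\to0$ uniformly as $\eta\to0$. We can therefore fix $\eta$ so that, in every iteration and throughout $\mathcal K$,

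$$\|\rho-\rho^\circ\|\le\vartheta,\qquad \|G(\rho-\rho^\circ)\|_\infty\le\vartheta/100.\tag{3}$$

Write $\alpha^\circ=u+Dz$, where $(DHD+I-D^2)z=-D(Hu-\mathbf 1)$. Then

$$D\rho^\circ=-(I-D^2)z.$$

This has two consequences. First, $\rho^\circ$ is supported on $S=\{k:\omega_k>0\}$. Second,

$$\langle\rho^\circ,u-\alpha^*\rangle=(\alpha^\circ-\alpha^*)^\top H(\alpha^\circ-\alpha^*)+z^\top(I-D^2)z\ \ge\ 0.$$

With $y=G\rho^\circ$ and $r=\|\rho^\circ\|$, this gives

$$\langle y,c\rangle=\langle\rho^\circ,u\rangle/A\ \ge\ -r/100.\tag{4}$$

**A wrong guess forces progress.** If $r\le\vartheta$, then $\|\rho\|\le2\vartheta$ and we are done. Suppose $r>\vartheta$. Then $S$ is nonempty. Let $\mathcal I=S\times[C]$, and note that $c$ vanishes outside $\mathcal I$. Call $(k,i)\in\mathcal I$ *good* if either

- $\omega_k<1$, or
- $|y_{ki}|\ge r/50$ and $\operatorname{sign}(y_{ki})\,c_{ki}\ge-1/2$.

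A pair that is not good satisfies $y_{ki}c_{ki}\le-\frac12|y_{ki}|+0.03r$. Every pair satisfies $y_{ki}c_{ki}\le-\frac12|y_{ki}|+\frac32|y_{ki}|$. Let $M$ be the number of good pairs. By (4), Lemma B.2 and the Cauchy–Schwarz inequality,

$$-0.01r\ \le\ -0.25\,r|\mathcal I|+0.03\,r|\mathcal I|+3r\sqrt{M|\mathcal I|}.$$

Hence $M\ge(0.07)^2|\mathcal I|\ge|\mathcal I|/250$.

Consider the potential

$$V=\frac1C\sum_{(k,i)\in\mathcal I}\big(1+\log(1+m_{ki})\big).$$

It satisfies $|S|\le V\le\ell|S|$, where $\ell=1+\log(1+3N)$. By (1), no term increases and no row enters $S$.

If a good pair has $\omega_k<1$, then (1) shows that row $k$ leaves $S$, and its term disappears. If a good pair has $\omega_k=1$, then (3) shows that $p_{ki}=\frac12-\frac14\operatorname{sign}(y_{ki})$. By (1),

$$m'_{ki}\le m_{ki}\,\frac{1-\operatorname{sign}(y_{ki})c_{ki}}2\le\frac34m_{ki}.$$

Since $m_{ki}\ge1$, its term drops by at least $\log(8/7)$.

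Thus $V$ drops by at least $\log(8/7)|S|/250\ge V/(2000\ell)$. After more than $2000\ell\log(b\ell)=O(\log^2N)$ such iterations, we have $V<1$. Then $S$ is empty, so $\rho^\circ=0$ and the next iteration succeeds. ∎

### B.2 Lemmas

**Lemma B.1 (coordinator).** *Assume $b\le N$ and that the keys above are available. Let row $k$ hold a vector $s_k$ from a bounded subset of $\mathbb R^q$, whose first coordinate is its key. Let $\Psi:(\mathbb R^q)^b\to(\mathbb R^{q'})^b$ be continuous. Two steps of total cost $2q+q'+3$ leave each row $k$ holding $\Psi(s_1,\dots,s_b)_k$, to any prescribed uniform accuracy.*

*Proof.* Column $j$ uses the shifts $\tau_{ji}=(i+t_j)/(q+1)$ for $0\le i\le q$. For some fixed $\beta>0$, these $(q+1)N$ shifts are more than $4\beta$ apart modulo $1$. Let $\mathrm{fl}$ be a continuous function that equals the floor function at distance at least $\beta$ from $\mathbb Z$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ within $\beta$ of $\mathbb Z$, and equal to $0$ beyond $2\beta$.

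Fix a small $\eta'>0$. For each $i$, column $j$ sums the codes of the vectors $\mathrm{fl}(s_k/\eta'-\tau_{ji}\mathbf 1)$, and also computes

$$e_{ji}=\sum_{k=1}^b\sum_{l=1}^q\chi(s_{kl}/\eta'-\tau_{ji}).$$

If $e_{ji}<1$, all floors are exact, and the code gives every $s_k$ to within $2\eta'$ in each coordinate. For small $\eta'$, sorting by the first coordinate recovers the order of the rows, and cell $(k,j)$ recognizes its own vector. The cell can then evaluate $\Psi(\cdot)_k$ on these approximations, since this is a function on a finite set.

Each of the $bq$ numbers $s_{kl}/\eta'$ contributes to at most one $e_{ji}$. As $bq<(q+1)N$, some $e_{ji}$ vanishes. The weights $(1-e_{ji})_+$ therefore sum to at least $1$, and they are positive only on accurate evaluations. A row sum of $q'+1$ channels gives the weighted average. ∎

**Lemma B.2 (spreading matrix).** *There are $C=O(\log2b)$ and $G\in\mathbb R^{([b]\times[C])\times b}$ with the following property. For every nonempty $S\subseteq[b]$ and every $\rho$ supported on $S$, with $\mathcal I=S\times[C]$,*

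$$\|(G\rho)_{\mathcal I}\|_1\ge\tfrac12|\mathcal I|\,\|\rho\|,\qquad \|(G\rho)_{\mathcal I}\|\le2\sqrt{|\mathcal I|}\,\|\rho\|.$$

*Proof.* Take independent standard Gaussian entries. For fixed $S$ and a fixed unit vector $\rho$, the vector $(G\rho)_{\mathcal I}$ is standard Gaussian. By Gaussian concentration, its $\ell_1$ norm is at least $0.7|\mathcal I|$ and its $\ell_2$ norm is at most $1.5\sqrt{|\mathcal I|}$, except with probability $2e^{-c_1C|S|}$ for an absolute $c_1>0$.

The unit sphere of $\mathbb R^S$ has a $0.1$-net of size at most $21^{|S|}$. If $C$ is a large multiple of $\log 2b$, then $\sum_{s\ge1}2(21b)^se^{-c_1Cs}<1$. So some $G$ satisfies both bounds on all the nets. The submatrix indexed by $\mathcal I\times S$ then has norm at most $1.5\sqrt{|\mathcal I|}/0.9\le2\sqrt{|\mathcal I|}$. Passing from a net point to an arbitrary unit vector loses at most $0.2|\mathcal I|$ in the $\ell_1$ norm. ∎

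## C Pruning Scores and Lower Bounds

In the linear model, an example with input $x$ and residual $r$ has gradient $r(x,1)$. Any residual can be obtained by choosing the label.

Both hard instances below have first input coordinate zero. To avoid $\mathcal E'$, we set that coordinate to $k\zeta$ in example $k$, for a small $\zeta>0$. The families are compact and the targets are continuous, so the targets change arbitrarily little. The choice of $\zeta$ does not depend on the program. We compute the targets at $\zeta=0$, and run the transcript arguments on the perturbed inputs.

### C.1 Proof of Proposition 6.1

For OBD, form the vectors $J_{kj}$ as in Appendix B.1 and take column sums of their entrywise squares.

For OBS, note that all neurons have distinct tags. So $2N$ row sums let every row hold all its entries. One coordinator call, with $q,q'=O(n)$, returns all saliencies to every row. Each cell selects its own coordinate, and a column sum passes it to the readout. Now apply Proposition 4.2. ∎

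### C.2 Proof of Theorem 6.2

**A sphere of high-rank matrices.** Let $h=\lfloor n/8\rfloor$ and $s=\lceil h/2\rceil$. We use the following space $\mathcal B$ of $h\times h$ matrices [17]. A diagonal of length $\ell\ge s$ carries the values at $1,\dots,\ell$ of any polynomial of degree at most $\ell-s$. Shorter diagonals are zero. Then

$$\dim\mathcal B=(h-s+1)^2>h^2/4.$$

The highest nonzero diagonal of a nonzero $B\in\mathcal B$ has at least $s$ nonzero entries. These give an invertible triangular submatrix, so $\operatorname{rank}B\ge s$.

By compactness, the $s$-th singular value is at least some $s_0>0$ on the unit sphere of $\mathcal B$. On that sphere, define

$$Z(B)=\operatorname{clip}\left(\frac1{s_0}\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}\right),$$

where $\operatorname{clip}$ acts on eigenvalues. The map $Z$ is continuous and odd, and $\|Z(B)\|\le1$. Moreover, $Z(B)$ has eigenvalue $-1$ with multiplicity at least $s$.

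**The batches.** Call input coordinates $2,\dots,2h+1$ *active*. For unit $B,B'\in\mathcal B$, the batch $X(B,B')$ has all residuals equal to $1$, and the following inputs, supported on the active coordinates:

- the columns of $\pm\frac{\sqrt n}2(I+Z(B))^{1/2}$, forming the first group;
- the columns of $\pm\frac{\sqrt n}2(I-Z(B'))^{1/2}$ and $n-8h$ zero vectors, forming the second group.

Let $\mathcal K$ be the set of these batches. The inputs sum to zero, so $F$ is block diagonal, with bias entry $1$ and active block

$$I+\tfrac12\big(Z(B)-Z(B')\big).$$

Thus $\|F\|\le2$, and all saliencies lie in $[\epsilon,3]$, also for small $\zeta$.

On $X(B,B)$, every active saliency is $1+\epsilon$. On $X(B,-B)$, the active block is $I+Z(B)$, which has size $2h$ and nullity at least $h/2$. Its damped inverse has trace at least $h/(2\epsilon)$, so some diagonal entry is at least $1/(4\epsilon)$. The corresponding saliency is at most $4\epsilon$. For small $\zeta$, the two saliencies remain above $1$ and below $5\epsilon$, respectively.

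**The collision.** If $n\ge32$ and $Q\le n/1000$, then $2NQ\le h^2/4<\dim\mathcal B$. The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^d$ to $\mathbb R^t$, with $t<d$, identifies two antipodal points. Apply it to the map sending $B$ to the transcript of $X(B,B)$. We obtain a $B$ for which $X(B,B)$ and $X(-B,-B)$ have the same transcript.

The batch $X(B,-B)$ takes its first group from the former and its second group from the latter. By induction over the steps, it has that same transcript. Hence the program gives the same output on $X(B,B)$ and $X(B,-B)$. ∎

### C.3 Proof of Theorem 6.3

Put

$$K=R+1,\qquad m=\lfloor n/(8K)\rfloor,\qquad \gamma_0=1/(2K),\qquad s=\lfloor\gamma_0^2m/8\rfloor.$$

If $c$ is small, the hypothesis gives $s\ge1$ and $sm\gamma_0^2=\Omega(n^2/K^6)$.

**The batches.** Among the input coordinates other than the first, reserve blocks $0,\dots,2K-1$, each of dimension $m$. Fix a unit vector $v_0\in\mathbb R^m$. A batch in $\mathcal K$ is specified by $U_1,\dots,U_K\in O(m)$. Set $U_j=I$ for $j>K$, and $v_j=U_jv_{j-1}$.

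For $1\le j\le2K-1$ and $1\le i\le m$, let $z_{ji}$ equal $\frac{\sqrt n}4e_i$ in block $j-1$, $-\frac{\sqrt n}4U_je_i$ in block $j$, and zero elsewhere. Include four examples with gradients $(\pm z_{ji},\pm1)$. Add two examples with gradients $(\sqrt{n/8}\,v_0,\pm1)$, with $v_0$ placed in block $0$. Fill the batch with examples whose input and residual are zero.

Then $\nabla$ equals $v_0/\sqrt{2n}$ in block $0$ and vanishes elsewhere. The bias decouples from the weights. On the blocks, $F$ has quadratic form

$$\frac14\langle v_0,x_0\rangle^2+\frac14\sum_{j=1}^{2K-1}\|x_j-U_jx_{j-1}\|^2.$$

So $\|F\|\le1$ at $\zeta=0$.

**The solution.** Block $j$ of $\Phi_{\rm nat}$ is $a_jv_j$, where the scalars $a_j$ do not depend on the matrices $U_j$. They solve

$$(2+4\epsilon)a_0-a_1=4/\sqrt{2n},\qquad (2+4\epsilon)a_j=a_{j-1}+a_{j+1}\quad(1\le j\le2K-1),$$

with the convention $a_{2K}=a_{2K-1}$. Let $\nu=2\sqrt\epsilon$, so that $2+4\epsilon\le e^\nu+e^{-\nu}$. Backward induction on $a_{j-1}/a_j=2+4\epsilon-a_{j+1}/a_j$ gives $1\le a_{j-1}/a_j\le e^\nu$. Writing $a=(a_0,\dots,a_{2K-1})$, we obtain

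$$\sum_{j=K}^{2K-1}a_j^2\ge\tfrac12e^{-2K\nu}\|a\|^2.\tag{5}$$

Also $\|\Phi_{\rm nat}\|=\|a\|\ge\|\nabla\|/2=1/\sqrt{8n}$.

**Finite messages.** For $j\le K$, let group $j$ consist of the examples that depend on $U_j$. The other examples are fixed and form one more group. Run the program with each number in each message rounded to a multiple of $(n\Lambda)^{-C_1K}$, for a large absolute constant $C_1$.

The inputs are bounded by $\sqrt n$, and each step increases magnitudes and errors by a factor of at most $(n\Lambda)^{O(1)}$. Hence rounding changes the output by at most $0.05e^{-K\nu}\|a\|$. Each group sends $O(nQK\log(n\Lambda))$ bits in total, in messages of fixed lengths. If $c$ is small, this is fewer than $c_0sm\gamma_0^2$ bits, where $c_0$ is the constant of Lemma C.1 below.

**The adversary.** Call a set $\mathcal V$ of unit vectors *$\gamma$-spread* if, for every subspace $W$ of dimension at most $s$, some $v\in\mathcal V$ has $\|P_Wv\|\le\gamma$. Here $P_W$ is the orthogonal projection onto $W$.

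After $t$ steps, we maintain a transcript, fixed matrices $U_1,\dots,U_t$, and sets $\mathcal U_{t+1},\dots,\mathcal U_K\subseteq O(m)$ such that:

- every choice from these sets produces the given transcript;
- each $\mathcal U_j$ has Haar measure at least $2^{-\beta_j}$, where $\beta_j$ is the number of bits that group $j$ has sent;
- the set $\mathcal U_{t+1}v_t$ is $t\gamma_0$-spread.

At $t=0$, take all sets equal to $O(m)$. At step $t\ge1$, first restrict each $\mathcal U_j$ with $j>t$ to the matrices that produce its most likely message. This is well defined, since the message depends only on $U_j$ and the earlier transcript. Then apply Lemma C.1 to $\mathcal V=\mathcal U_tv_{t-1}$ and $\mathcal U_{t+1}$. It gives $U_t\in\mathcal U_t$ for which $\mathcal U_{t+1}U_tv_{t-1}$ is $t\gamma_0$-spread. Fixing this $U_t$ determines all remaining messages of the step.

After $R$ steps, $\mathcal U_Kv_{K-1}$ is $\frac12$-spread. Take any of its vectors, and let $W$ be its span. The set contains a second vector whose inner product with the first is at most $1/2$. These two unit vectors are at distance at least $1$.

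The corresponding two batches have the same rounded transcript, and hence the same rounded output. By (5), their natural gradients are at distance at least $e^{-K\nu}\|a\|/\sqrt2$. On one of them, the rounded output has error at least $0.35e^{-K\nu}\|a\|$, and the true output has error at least $0.3e^{-K\nu}\|a\|$. For small $\zeta$, the relative error is therefore at least $\frac14e^{-K\nu}$. ∎

**Lemma C.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal V$ be $\gamma$-spread with $\gamma<1$, and let $\mathcal U\subseteq O(m)$ have Haar measure greater than $\exp(-c_0sm\gamma_0^2)$. Then $\mathcal Uv$ is $(\gamma+\gamma_0)$-spread for some $v\in\mathcal V$.*

*Proof.* Suppose not. Then every $v\in\mathcal V$ has a subspace $W(v)$ of dimension at most $s$ such that $\|P_{W(v)}Uv\|>\gamma+\gamma_0$ for all $U\in\mathcal U$.

Choose $w_1,\dots,w_s\in\mathcal V$ successively, so that each has a projection of norm at most $\gamma$ onto the span of its predecessors. Let $f_1,\dots,f_s$ be their Gram–Schmidt orthonormalization. Each $w_i$ is within distance $\gamma$ of a multiple of $f_i$ with coefficient at most $1$ in absolute value. So every $U\in\mathcal U$ satisfies

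$$\|P_{W(w_i)}Uf_i\|>\gamma_0\qquad(1\le i\le s).\tag{6}$$

Now let $U$ be Haar distributed. Given $Uf_1,\dots,Uf_{i-1}$, the vector $Uf_i$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. The left side of (6) is a 1-Lipschitz function of this vector, with mean at most $\sqrt{2s/m}\le\gamma_0/2$.

By Lévy's inequality, a 1-Lipschitz function on the unit sphere of $\mathbb R^d$ exceeds its mean by $t$ with probability at most $e^{-(d-1)t^2/2}$. So each inequality in (6) has conditional probability at most $\exp(-c_0m\gamma_0^2)$. Multiplying these $s$ bounds contradicts the assumed measure of $\mathcal U$. ∎
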